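# When Do Log-Optimal E-Variables Form an E-Process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing by betting against composite i.i.d. null hypotheses. At each sample size, the log-optimal e-variable is given by a reverse information projection (RIPr). Ramdas, Grünwald, Vovk and Shafer (2023) asked when these separately computed e-variables form an e-process. We give necessary and sufficient conditions. In the data filtration, for closed dominated nulls and Bayesian alternatives whose projections are attained, they form an e-process if and only if they are a mixture of constant bets. For one-dimensional exponential family nulls and point alternatives, we answer the question for arbitrary filtrations. Unless the projection is a single null distribution, an e-process arises only in tests for overdispersion in the Gaussian, Gamma and inverse Gaussian families.

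## 1 Introduction

Our setting is sequential testing by betting. Outcomes $X_1,X_2,\ldots$ arrive one by one, and the null hypothesis says that they are i.i.d. according to some member of a set $\mathcal P$. An *e-variable* for sample size $n$ is a nonnegative function of the first $n$ outcomes with expectation at most $1$ under every member of $\mathcal P$. It can be read as the capital of a gambler who bets against the null. Its quality is measured by its expected logarithm under an alternative $Q$.

When the horizon $n$ is fixed in advance, the best e-variable $E_n$ is the likelihood ratio of $Q$ to its *reverse information projection*, or RIPr (Li, 1999; Grünwald et al., 2024a; Larsson et al., 2025). Typically the RIPr is a Bayes mixture over the null, with a prior that changes with $n$. The variables $E_1,E_2,\ldots$ then come from different betting strategies, and stopping at a data-dependent time may destroy the guarantee. A sequence that keeps the guarantee at all stopping times is an *e-process*. This property depends on the filtration, since a coarser filtration allows fewer stopping times.

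Ramdas et al. (2023, Section 8.2.4) pose the following open problem: "When exactly does the RIPr procedure applied to data $X^t$ separately for each sample size $t$ yield an e-process, as opposed to just a sequence of e-variables?" The answer matters for two reasons. First, it identifies the problems in which a single e-process is exactly optimal at every horizon. One can match a fixed-sample test at one chosen horizon (Koning and van Meer, 2025), but anytime validity can carry a price in growth (Corenflos, 2026). Second, it tells us whether the known mechanisms for producing such processes are the only ones.

Two mechanisms are known. In the *simple case* of Grünwald et al. (2024b), the RIPr is one fixed member of the null, so $E_n$ is a product. In group-invariant problems, the worst-case optimal e-variable is a martingale in the filtration of the invariants (Pérez-Ortiz et al., 2024). The closest earlier work is that of Hao and Grünwald (2024). They compute the RIPr exactly for Gaussian nulls and alternatives and approximately for other exponential families. They also give examples that are e-processes and examples that are not. We know of no earlier necessary and sufficient condition.

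We give two such conditions. For the data filtration, we treat general i.i.d. nulls and Bayesian alternatives. The RIPr e-variables form an e-process exactly when the prior on the alternative factorizes into a null distribution and an independent bet. For arbitrary filtrations, we classify one-dimensional exponential family nulls against point alternatives. Outside the simple case only the Gaussian, Gamma and inverse Gaussian families occur. The last of these has no group structure, so the two known mechanisms are not exhaustive.

Our method comes from Bartlett, Grünwald, Harremoës, Hedayati and Kotłowski (2013), who asked when minimax prediction under log loss is independent of the horizon. Building on Hedayati and Bartlett (2012), they showed that horizon independence forces a certain Laplace integral to be constant in the parameter. Its higher-order expansion then singles out the Gaussian, Gamma and Tweedie $3/2$ families. We show that the e-process property forces the same identity, with the two arguments of the divergence exchanged. The RIPr has no general closed form, so most of our work lies in reaching that identity.

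Section 2 fixes the setting. Section 3 states the results, mostly with proof sketches, and Section 4 discusses their scope. The appendix contains the full proofs.

## 2 Set-Up

Outcomes lie in a Polish space $\mathcal X$ with a $\sigma$-finite measure $\nu$, and $\mathcal F_n=\sigma(X_1,\ldots,X_n)$ is the *data filtration*. Distributions on $\mathcal X$ are extended to sequences by independence. We write $P[f]$ for the expectation of $f$ under $P$, and $P_W$ for the Bayes mixture with prior $W$.

The members of $\mathcal P$ have densities with respect to $\nu$. The alternative is a mixture $Q_\Lambda$ of distributions with strictly positive densities. If $\Lambda$ is a point mass, we speak of a *point alternative* $Q$.

We call $E_n$ the *RIPr e-variable* if it is an e-variable of the form
$$
E_n=\frac{q_\Lambda(X_1,\ldots,X_n)}{p_{W_n}(X_1,\ldots,X_n)}, \tag{1}
$$
where $W_n$ is a prior on $\mathcal P$ and $p_{W_n}>0$ almost everywhere. Every e-variable $S$ then satisfies $Q_\Lambda[S/E_n]=P_{W_n}[S]\le1$. By Jensen's inequality, $E_n$ is the almost surely unique log-optimal e-variable. We assume throughout that the projection is attained in this sense for every $n$. For exponential families we prove this in Lemma 3.

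Let $(\mathcal G_n)$ be a filtration with $\mathcal G_n\subseteq\mathcal F_n$. We say that $(E_n)$ is an *e-process in $(\mathcal G_n)$* if, for some $m\ge1$, each $E_n$ with $n\ge m$ is $\mathcal G_n$-measurable and
$$
P[E_\tau]\le1\quad\text{for all }P\in\mathcal P\text{ and all bounded stopping times }\tau\ge m .
$$
The usual definition has $m=1$. Allowing an initial segment only strengthens our necessary conditions, and our sufficient conditions give nonnegative supermartingales with $m=1$.

## 3 Main Results

Theorem 2 treats the data filtration. The results after it build up to the classification in Theorem 9. Lemma 1 and Theorem 9 are proved here, and the remaining proofs are in the appendix.

### 3.1 Definitions

**Definition (contact set).** The *contact set* at sample size $n$ is $Z_n=\{P\in\mathcal P:P[E_n]=1\}$.

A one-dimensional exponential family is given by a distribution $P_0$ equivalent to $\nu$ and a nondegenerate real statistic $T$:
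$$
p_\theta=\frac{dP_\theta}{dP_0}=e^{\theta T-A(\theta)},\qquad A(\theta)=\ln P_0[e^{\theta T}].
$$
Let $\Theta$ be the interior of $\{A<\infty\}$, and let $M$ be the interior of the convex hull of the support of $T$. The family is *steep* if $A'$ maps $\Theta$ onto $M$. Every regular family is steep (Barndorff-Nielsen, 1978), and so is the inverse Gaussian family.

**Definition (exponential problem).** In an *exponential problem*, the null is a steep family $\{P_\theta:\theta\in\Theta\}$. The alternative is a point $Q$ with $\mathrm{KL}(Q\|P_0)<\infty$ for which $B(\eta)=\ln Q[e^{\eta T}]$ is finite near $0$ and steep.

We choose the origin so that $T$ has the same mean $\mu_0$ under $P_0$ and $Q$, and we identify null distributions with their parameters. If $p_\theta$ converges to a probability density at an end of $\Theta$, we add that limit to $\mathcal P$. By Fatou's lemma, this changes neither the e-variables nor the e-processes. We also use the following notation.

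- We put $r=dQ/dP_0$, $T_i=T(X_i)$ and $\bar T_n=n^{-1}\sum_{i\le n}T_i$.
- The tilted alternative $Q_\eta$ has density $q_\eta=e^{\eta T-B(\eta)}$ with respect to $Q$.
- $P^\mu$ and $Q^\mu$ are the members of the two families with mean $\mu\in M$. The variances of $T$ under them are $V(\mu)=\sigma(\mu)^2$ and $\tilde V(\mu)$.
- $I$ and $J$ are the convex conjugates of $A$ and $B$.
- For $\mu=A'(\theta)$ we put $D(t\|\mu)=I(t)-\theta t+A(\theta)$. For $t\in M$ this equals $\mathrm{KL}(P^t\|P^\mu)$.

In this notation, (1) reads
$$
E_n=\frac{\prod_{i\le n}r(X_i)}{g_n(\bar T_n)},\qquad g_n(t)=\int e^{n(\theta t-A(\theta))}\,W_n(d\theta), \tag{2}
$$
where the integrand is read as a limit at the ends of $\Theta$. The function $\ln g_n$ is convex and at most $nI$.

**Definition (product case).** An exponential problem is in the *product case* if $B\le A$ on $\Theta$.

Since $P_\theta[r]=e^{B(\theta)-A(\theta)}$, this holds exactly when $E_n=\prod_{i\le n}r(X_i)$ for some, and then every, $n$. It is the simple case of Grünwald et al. (2024b).

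**Definition (dispersion case).** An exponential problem is in the *dispersion case* if the following hold after an affine change of $T$.

1. Under the null, $T$ is Gaussian with fixed variance, Gamma with fixed shape, or inverse Gaussian with fixed shape.
2. Under $Q$, the law of $T$ is of the same type, with variance $\kappa V(\mu_0)$ for some $\kappa>1$.
3. The residual likelihood ratio $\varepsilon=r/P_0[r\mid T]$ is independent of $T$ under $P_0$.

If $T$ is one-to-one, then $\varepsilon=1$ and the third condition is automatic. In each of the three families, the law with mean $\mu$ and variance $V(\mu)/\lambda$ has density
$$
f_\lambda(t\mid\mu)=\frac{e^{-\lambda D(t\|\mu)}}{C_\lambda\,\sigma(t)},\qquad \lambda>0, \tag{3}
$$
with $C_\lambda$ independent of $\mu$. This is read off from the usual density formulas.

### 3.2 Consistency of the Projections, and the Data Filtration

In this subsection the null need not be an exponential family. The first lemma turns the inequalities that define an e-process into equalities.

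**Lemma 1.** *Suppose that $(E_n)$ is an e-process in $(\mathcal G_n)$, and let $m\le k\le n$. Then:*

*(a) $P_{W_n}=P_{W_k}$ on $\mathcal G_k$;*

*(b) $W_n$ is carried by $Z_k$;*

*(c) $P[E_n\mid\mathcal G_k]=E_k$ for every $P\in Z_k\cap Z_n$.*

**Proof.** For $U\in\mathcal G_k$, stop at time $k$ on $U$ and at time $n$ otherwise. This gives
$$
P[E_k1_U]+P[E_n1_{U^c}]\le1\qquad(P\in\mathcal P). \tag{4}
$$
Integrate against $W_n$. Since $P_{W_n}[E_n1_{U^c}]=Q_\Lambda(U^c)$, we obtain
$$
P_{W_n}[E_k1_U]\le Q_\Lambda(U)=P_{W_k}[E_k1_U].
$$
The variable $E_k$ is positive, finite and $\mathcal G_k$-measurable, so $P_{W_n}\le P_{W_k}$ on $\mathcal G_k$. Both are probability measures, which proves (a).

In particular $P_{W_n}[E_k]=1$. As $P[E_k]\le1$ on $\mathcal P$, this proves (b). For $P\in Z_k\cap Z_n$, (4) says that $E_kP\le E_nP$ on $\mathcal G_k$. Both measures have mass one, which proves (c). ∎

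Call $\mathcal P$ *closed* if it contains every weak limit of its members that has a density.

**Theorem 2.** *For a closed null, the following are equivalent.*

*(i) $(E_n)$ is an e-process in the data filtration.*

*(ii) There is a distribution $\Pi$ on the e-variables for one outcome such that $E_n=\int\prod_{i\le n}e(X_i)\,\Pi(de)$ for all $n$.*

*(iii) $\Lambda$ is the law of $e\cdot P$, where $P$ is a random member of $\mathcal P$, $e$ is an independent random e-variable for one outcome, and $P[e]=1$ almost surely.*

**Proof Sketch.** By Lemma 1, the projections are the marginals of one exchangeable process, and hence of one mixture $P_W$. This parallels the route from horizon independence to a Bayes strategy in Hedayati and Bartlett (2012). For $W$-almost every $P$, the measures $E_nP$ are also consistent and exchangeable. A second use of de Finetti's theorem produces $\Pi$.

**Example ($2\times2$ tables).** Let each outcome be a pair of independent Bernoulli variables with means $a$ and $b$. The null is $a=b$, and $\Lambda$ is a prior on $(0,1)^2$. The likelihood ratio $e$ of $(a,b)$ to $(u,u)$ has expectation
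$$
\Big(1+\frac{(v-u)(a-u)}{u(1-u)}\Big)\Big(1+\frac{(v-u)(b-u)}{u(1-u)}\Big)
$$
under $(v,v)$. It is an e-variable exactly when $a+b=2u$, the choice of Turner et al. (2024). If also $a\ne b$, its expectation equals $1$ only at $v=u$, so independence in (iii) forces $P$ to be nonrandom. Hence $(E_n)$ is an e-process in the data filtration if and only if $\Lambda$ is carried by the null or by a single line $a+b=\text{const}$.

### 3.3 Building Up to the Classification

From now on we consider an exponential problem.

**Lemma 3.** *The projection is attained for every $n$. For $\theta_1<\theta_2$ in $\Theta$ and all large $n$,*
$$
W_n([\theta_2,\infty])\le2\,Q\big(\bar T_n\ge A'(\theta_1)\big),
$$
*and likewise for the left tail. In particular, $W_n$ converges weakly to the point mass at the null distribution that has the same mean as $Q$.*

**Proof Sketch.** Existence follows by compactness. At a contact point $\theta\ge\theta_2$, almost all of $P_\theta[E_n]$ must come from samples with $\bar T_n\ge A'(\theta_1)$. Otherwise $E_n$ would fail to be an e-variable at $\theta_1$.

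Fix $\delta>0$ with $[-\delta,\delta]\subset\Theta$, and enlarge $m$ so that $W_n([-\delta,\delta])\ge1/2$ for all $n\ge m$. Put $Z=\Theta\cap\bigcap_{n\ge m}Z_n$.

**Lemma 4.** *Suppose that $(E_n)$ is an e-process in some filtration. Let $z\in Z$, and define $\eta$ by $B'(\eta)=A'(z)$. Then for $n\ge m$, $E_n$ is also the RIPr e-variable for $Q_\eta$. Its prior $W_n^\eta$ is the image of*
$$
\big(P_\theta[q_\eta]\big)^n\,W_n(d\theta)
$$
*under $\theta\mapsto\theta+\eta$.*

**Proof Sketch.** The measures $E_nP_z$ agree on $\mathcal G_k$ and converge there to $Q_\eta$. Hence $Q_\eta/E_k$ has mass one, and by (2) it is a mixture of null distributions.

**Lemma 5.** *Suppose that $(E_n)$ is an e-process in some filtration. Outside the product case, $Z=\Theta$.*

**Proof Sketch.** Otherwise $Z$ is discrete, by analyticity. Lemma 4 turns each nonzero point of $Z$ into another one closer to $0$, so $Z=\{0\}$. A large-deviation bound then forces $B\le A$.

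**Lemma 6.** *In the dispersion case, put $\gamma=1-1/\kappa$. There are constants $c_n$ such that*
$$
E_n=c_n\prod_{i\le n}\varepsilon(X_i)\,\exp\Big(\gamma\sum_{i\le n}D(T_i\|\bar T_n)\Big). \tag{5}
$$
*Under every null distribution, this is a martingale with mean one in its own filtration.*

**Proof Sketch.** Expression (5) is the likelihood ratio conditional on $\bar T_n$. It has the form (2) because $e^{n\gamma I}$ is a Laplace transform. Its successive ratios are independent.

**Example (inverse Gaussian).** Test shape $\rho$ against shape $\rho'<\rho$, with the mean unknown under the null. Then
$$
E_n=\Big(\frac{\rho'}{\rho}\Big)^{(n-1)/2}\exp\Big(\frac{\rho-\rho'}{2}\sum_{i\le n}\Big(\frac1{X_i}-\frac1{\bar X_n}\Big)\Big).
$$
The $\chi^2$ law behind this formula is due to Tweedie (1957). By Lemma 6, $E_n$ is log-optimal at every horizon and for every alternative mean. Its prior $W_n$ is built from the measure that generates the Tweedie $3/2$ family, in line with the duality of Letac (2022).

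No group explains this example. A bimeasurable bijection that permutes the null family carries log-likelihood ratios to log-likelihood ratios, so it is almost surely affine. Since it preserves the support and the shape, it is the identity.

**Theorem 7.** *Suppose that $(E_n)$ is an e-process in some filtration and that the problem is not in the product case. Then $\tilde V=\kappa V$ for a constant $\kappa>1$. For each $\alpha\in(0,1)$ there is a constant $h_\alpha$ such that, with $s=1-\alpha(1-1/\kappa)$,*
$$
P_0[r^\alpha e^{s\theta T}]=h_\alpha e^{sA(\theta)}\qquad(\theta\in\Theta). \tag{6}
$$
*Moreover, for all large $\lambda$,*
$$
\int_M\frac{e^{-\lambda D(t\|\mu)}}{\sigma(t)}\,dt\quad\text{is finite and independent of }\mu\in M. \tag{7}
$$

**Proof Sketch.** Lemmas 1, 4 and 5 give the function $\mu\mapsto P^\mu[E_n^\alpha]$ a mean-value property, which makes it affine. Letting $n\to\infty$ shows that $\tilde V/V$ is constant, and then that the law of $E_n$ does not depend on $\mu$. The same follows for the law of $D(\bar T_n\|\mu)$ under $P^\mu$, and this yields (7).

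Condition (7) is the condition of Bartlett et al. (2013) with the arguments of $D$ exchanged.

**Theorem 8.** *Condition (7) implies that $V$ is the square or the cube of an affine function.*

**Proof Sketch.** Expand (7) in powers of $1/\lambda$. The first two correction terms must be constant in $\mu$.

Theorem 8 is in essence the classification of exact saddlepoint approximations by Daniels (1980) and Blæsild and Jensen (1985); see also Bar-Lev and Reiser (1982). We include a short derivation along the lines of Bartlett et al. (2013).

**Theorem 9.** *In an exponential problem, the RIPr e-variables form an e-process in some filtration if and only if one of the following holds.*

- *The problem is in the product case. Then $(E_n)$ is a supermartingale in the data filtration.*
- *The problem is in the Gaussian, Gamma or inverse Gaussian dispersion case. Then $(E_n)$ is a martingale in its own filtration, but it is not an e-process in the data filtration.*

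Thus coarsening the filtration never helps when $T$ is discrete. For instance, no filtration makes $(E_n)$ an e-process for a Poisson null against a negative binomial alternative. The same is true for a Gaussian location null against a Laplace alternative, and for the paired two-sample test of equal exponential rates. In the last example, the sum of the pair is overdispersed under $Q$ but is not Gamma distributed.

**Proof.** In the product case, $E_n=\prod_i r(X_i)$ with $P_\theta[r]\le1$, which is a supermartingale. Lemma 6 covers the dispersion case.

Suppose that $(E_n)$ is an e-process in the data filtration. By Lemmas 1(a) and 3, $P_{W_k}=\lim_nP_{W_n}=P_0$ on $\mathcal F_k$ for $k\ge m$. So the problem is in the product case. This excludes the dispersion case, where $B''(0)>A''(0)$.

Finally, suppose that $(E_n)$ is an e-process in some filtration, outside the product case. By Theorems 7 and 8, $V$ is the square or cube of an affine function, and $\tilde V=\kappa V$ with $\kappa>1$. The variance function and the mean determine the law of $T$ (Morris, 1982). This gives the first two conditions of the dispersion case.

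By (3), $P_0[r\mid T=t]^\alpha f_1(t\mid\mu_0)$ is proportional to $f_s(t\mid\mu_0)$. The latter has moment generating function $e^{sA(\theta)}$ at $s\theta$. So (6) says that
$$
P_0[\varepsilon^\alpha\mid T=t]\,f_s(t\mid\mu_0)\qquad\text{and}\qquad f_s(t\mid\mu_0)
$$
have proportional Laplace transforms. Hence $P_0[\varepsilon^\alpha\mid T]$ is constant for each $\alpha\in(0,1)$, and $\varepsilon$ is independent of $T$. ∎

## 4 Discussion

Theorem 2 holds in any dimension and for composite alternatives, provided that the projections are attained by Bayes mixtures. It does not cover projections that are strict sub-probability measures.

For coarser filtrations, our classification is limited to one-dimensional exponential nulls and point alternatives. Products of dispersion cases give examples in higher dimensions, but we do not have a complete list there.

The exponential structure of the null is needed. Consider a fair coin tested against the two-point null $\{\mathrm{Ber}(0.3),\mathrm{Ber}(0.7)\}$. The RIPr prior is uniform, and $(E_n)$ is a martingale in the filtration of events invariant under flipping all outcomes. Here a discrete contact set with two points supports an e-process outside the product case. Lemma 5 rules this out for exponential problems.

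## Appendix

### Proof of Theorem 2

*(iii) implies (ii).* Let $W$ and $\Pi$ be the laws of $P$ and $e$. By independence, $q_\Lambda=p_W\int\prod_ie(X_i)\,\Pi(de)$. The integral is therefore an e-variable of the form (1), so it equals $E_n$.

*(ii) implies (i).* A mixture of nonnegative supermartingales is a nonnegative supermartingale.

*(i) implies (iii).* By Lemma 1(a), the restrictions of $P_{W_n}$ to $\mathcal F_n$, $n\ge m$, are consistent. They are exchangeable, so by de Finetti's theorem they are the marginals of a mixture $P_W$. Convergence in law of exchangeable sequences implies weak convergence of their mixing measures (Aldous, 1985, Section 7). Hence $W_n\to W$, and $W$ is carried by the weak closure of $\mathcal P$.

Let $S$ be an e-variable for $n\ge m$ outcomes. Evaluating $S$ on $j$ disjoint blocks gives
$$
\int P[S]^j\,W(dP)=\int P[S]^j\,W_{jn}(dP)\le1\qquad\text{for all }j.
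$$
Thus $P[S]\le1$ for $W$-almost every $P$.

Fix symmetric versions of the $E_n$. Take $S=E_k1_U+E_n1_{U^c}$, with $m\le k\le n$ and $U$ in a countable algebra generating $\mathcal F_k$. Since $P_W[S]=1$, almost every $P$ satisfies $P[S]=1$ for all these $S$. For such $P$, the measures $E_nP$ on $\mathcal F_n$ are consistent exchangeable probability measures. They are therefore the marginals of a mixture $Q_{\Lambda_P}$.

Averaging over $P$ recovers $Q_\Lambda$, so $\int\Lambda_P\,W(dP)=\Lambda$ by uniqueness in de Finetti's theorem. Hence almost every $\Lambda_P$ is carried by distributions with positive densities. Also $0<E_m<\infty$ almost surely under almost every $P$. It follows that almost every $P$ is equivalent to $\nu$, and so belongs to $\mathcal P$.

Fix one such $P_*$, and let $\Pi$ be the law of $e=dR/dP_*$ for $R\sim\Lambda_{P_*}$. Then $E_n=\int\prod_ie(X_i)\,\Pi(de)$ almost everywhere for $n\ge m$. For each $P\in\mathcal P$ we get $\int P[e]^n\,\Pi(de)\le1$ for all $n\ge m$, so $P[e]\le1$ for almost every $e$. Apply this to a countable subset of $\mathcal P$ that is dense in total variation. By Fatou's lemma, almost every $e$ is an e-variable.

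For $W$-almost every $P$, the equality $P[E_m]=1$ now forces $P[e]=1$ for almost every $e$. Finally, on $\mathcal F_n$,
$$
Q_\Lambda=E_nP_W=\iint(eP)^{\otimes n}\,\Pi(de)\,W(dP).
$$
Uniqueness of the mixing measure gives (iii). ∎

### Proof of Lemma 3

For almost every $x$, the map $\theta\mapsto p_\theta(x)$ extends continuously to the closure $\bar\Theta$ of $\Theta$ in $[-\infty,\infty]$. The limit is a probability density at a finite end where $A$ is finite. It is also one at an infinite end where $T$ has an atom at the corresponding end of $M$. In all other cases it is zero.

For a prior $W$ on $\bar\Theta$, let $g_W=\int\prod_{i\le n}p_\theta(X_i)\,W(d\theta)$. Then $\ln g_W\le nI(\bar T_n)$. Chernoff's bound gives $P_0(nI(\bar T_n)>x)\le2e^{-x}$, so $P_0[e^{nI(\bar T_n)/2}]\le3$. The Donsker–Varadhan inequality yields
$$
Q[nI(\bar T_n)]\le2n\,\mathrm{KL}(Q\|P_0)+2\ln3<\infty .
$$
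By Fatou's lemma, $W\mapsto Q[\ln g_W]$ is upper semicontinuous on a compact set. It attains its maximum at some $W_n$, and the maximum is finite and nonnegative. In particular $g_{W_n}>0$ almost surely. The prior $W_n$ puts no mass on zero limits, because renormalizing would increase the objective.

Differentiating toward $\delta_\theta$, again with Fatou's lemma, gives $Q[\prod_ip_\theta(X_i)/g_{W_n}]\le1$. This says that (2) is an e-variable.

For the tail bound, let $F=[\theta_2,\infty]$, $t_1=A'(\theta_1)$ and $c=\mathrm{KL}(P_{\theta_1}\|P_{\theta_2})>0$. For $\theta\in F$, the likelihood ratio of $P_\theta$ to $P_{\theta_1}$ is at most $e^{-cn}$ on $\{\bar T_n<t_1\}$. Since $P_{W_n}[E_n]=1$, the prior $W_n$ is carried by $Z_n$. Therefore
$$
W_n(F)=\int_FP_\theta[E_n]\,W_n(d\theta)\le P_{W_n}\big[E_n1_{\{\bar T_n\ge t_1\}}\big]+e^{-cn}W_n(F).
$$
The first term on the right equals $Q(\bar T_n\ge t_1)$, which gives the bound. Convergence of $W_n$ follows from the law of large numbers.

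The tail argument uses only the form (1). It therefore also applies to the priors $W_n^\eta$ of Lemma 4, with $Q_\eta$ in place of $Q$. ∎

### Proof of Lemma 4

Let $\mu=A'(z)$, and let $R_n=E_nP_z$, an exchangeable probability measure on $\mathcal F_n$. The function $\theta\mapsto P_\theta[E_n]$ has an interior maximum at $z$. Its derivative vanishes there, so $R_n[\bar T_n]=\mu$. By (2),
$$
\frac{dR_n}{dQ_\eta}=e^{n\varphi_n(\bar T_n)},\qquad \varphi_n(t)=(z-\eta)t-A(z)+B(\eta)-\tfrac1n\ln g_n(t).
$$
The functions $\varphi_n$ are concave. They are uniformly bounded near $\mu$, because $\ln g_n\le nI$ and $W_n([-\delta,\delta])\ge1/2$. Hence they are uniformly Lipschitz near $\mu$.

Since $Q_\eta[e^{n\varphi_n(\bar T_n)}]=1$ and $\bar T_n\to\mu$ in $Q_\eta$-probability, it follows that $\limsup_n\varphi_n(\mu)\le0$. Jensen's inequality gives
$$
\mathrm{KL}(R_n\|Q_\eta^{\otimes n})=nR_n[\varphi_n(\bar T_n)]\le n\varphi_n(\mu)\le o(n).
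$$
Now argue as in Csiszár (1984). By superadditivity and exchangeability, the left side is at least $\lfloor n/k\rfloor$ times the divergence between the restrictions to $\mathcal F_k$. By Pinsker's inequality, $R_n\to Q_\eta$ in total variation on $\mathcal F_k$.

By Lemma 1(c), $R_n=R_k$ on $\mathcal G_k$ for $n\ge k\ge m$. Hence $Q_\eta=E_kP_z$ on $\mathcal G_k$, and $Q_\eta[1/E_k]=1$.

So $Q_\eta/E_k$ is a probability measure on $\mathcal F_k$. By (2), its $P_0$-density is $\int\prod_{i\le k}(q_\eta p_\theta)(X_i)\,W_k(d\theta)$. In particular $P_\theta[q_\eta]<\infty$ for $W_k$-almost every $\theta$. For these $\theta$ we have $q_\eta p_\theta=P_\theta[q_\eta]\,p_{\theta+\eta}$, where $\pm\infty+\eta=\pm\infty$. Thus $Q_\eta/E_k=P_{W_k^\eta}$, which is the form (1). ∎

### Proof of Lemma 5

Suppose that $P_\theta[E_k]$ is not identically $1$ on $\Theta$ for some $k\ge m$. This function is analytic, so $Z_k$ has finitely many points in each compact subset of $\Theta$. By Lemma 1(b), $W_n$ is carried by $Z_k$ for $n\ge k$, and any point of $\Theta$ that is an atom of infinitely many $W_n$ belongs to $Z$. Lemma 3 now gives $W_n(\{0\})\to1$ and $0\in Z$.

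*Step 1: if $n\ge m$ and $\eta\in Z_n$ is real and nonzero, then $B(\eta)>A(\eta)$.*

We may assume $B(\eta)<\infty$. Consider the signed measure
$$
\xi(dt)=\big(1/g_n(t)-1\big)\,Q(\bar T_n\in dt).
$$
It is nonzero, because we are outside the product case. The function $P_\theta[E_n]$ has value $1$ and derivative $0$ at $\theta=0$, so $\xi$ annihilates affine functions.

We use the cut argument of Karlin and Novikoff (1963). Since $g_n$ is convex, $\xi$ is nonnegative on an interval with ends $a\le b$ and nonpositive outside it. Both ends are finite, because a nonzero measure with at most one sign change cannot annihilate all affine functions. Let $\ell$ be the chord of $e^{n\eta t}$ through $a$ and $b$, or the tangent if $a=b$. Then $(e^{n\eta t}-\ell(t))\,\xi(dt)\le0$. This measure is nonzero, since otherwise $\xi$ would be carried by $\{a,b\}$ and would therefore vanish. Hence
$$
0>\int e^{n\eta t}\,\xi(dt)=e^{nA(\eta)}P_\eta[E_n]-e^{nB(\eta)}=e^{nA(\eta)}-e^{nB(\eta)} .
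$$

*Step 2: $Z=\{0\}$.*

Suppose that $Z$ has a positive point, and let $z$ be the smallest one. Take $\eta>0$ as in Lemma 4. Lemma 1 applies to $Q_\eta$ and the priors $W_n^\eta$. For large $n$, the point $\eta$ is an atom of $W_n^\eta$, so $\eta\in Z_n$. By Step 1,
$$
P_0[q_\eta]=e^{A(\eta)-B(\eta)}<1 .
$$
As $q_\eta$ increases with $T$, we have $P_\theta[q_\eta]\le P_0[q_\eta]$ for $\theta\le0$. Therefore $W_n^\eta([-\infty,\eta])\to0$.

On the other hand, $W_n^\eta$ converges to $\delta_z$ and is carried by $Z_k$, so $W_n^\eta(\{z\})\to1$. Thus $\eta<z$, and $z-\eta$ is an atom of $W_n$ for all large $n$. Then $z-\eta\in Z\cap(0,z)$, a contradiction. Negative points are excluded in the same way.

*Step 3: a contradiction.*

Since $B\le A$ fails, there is $t\in M$ with $I(t)>J(t)$. Both functions vanish at $\mu_0$, so by symmetry we may take $t>\mu_0$. Choose $\theta_1<\theta_2$ in $\Theta$ with $t_1=A'(\theta_1)>t$.

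By Step 2, $W_n((0,\theta_2))=0$ for large $n$. By Lemma 3 and Chernoff's bound, $W_n([\theta_2,\infty])\le2e^{-nJ(t_1)}$. For $u>\mu_0$ and $\theta\le0$ we have $\theta u-A(\theta)\le0$. Hence
$$
g_n(u)\le1+2e^{n(I(u)-J(t_1))}\qquad(u\in M,\ u>\mu_0).
$$
Take $\theta=I'(t)$ in
$$
1\ge P_\theta[E_n]=Q\big[e^{n(\theta\bar T_n-A(\theta))}/g_n(\bar T_n)\big].
$$
Restrict $\bar T_n$ to a neighborhood of $t$, apply Cramér's lower bound, and let the neighborhood shrink. This gives
$$
0\ge I(t)-J(t)-\max\{0,\,I(t)-J(t_1)\}=\min\{I(t)-J(t),\,J(t_1)-J(t)\}.
$$
Both terms in the minimum are positive, which is a contradiction. ∎

### Proof of Lemma 6

By (3), the likelihood ratio of $\bar T_n$ under $Q$ and $P_0$ is
$$
g_n(t)=f_{n/\kappa}(t\mid\mu_0)/f_n(t\mid\mu_0)\ \propto\ e^{n\gamma I(t)} .
$$
With this $g_n$, the ratio $\prod_ir(X_i)/g_n(\bar T_n)$ has conditional mean one given $\bar T_n$ under every null distribution. So it is an e-variable. It equals (5) because $\sum_iI(T_i)-nI(\bar T_n)=\sum_iD(T_i\|\bar T_n)$.

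To see that it has the form (2), it suffices to write $e^{n\gamma I(t)}=\int e^{n\theta t}\,\xi(d\theta)$ for a positive measure $\xi$ on $\Theta$. Then $W_n\propto e^{nA}\xi$, and $P_0[g_n(\bar T_n)]=1$ shows that $W_n$ has mass one.

In the Gaussian case $\xi$ is Gaussian. In the other two cases, with shape $\rho$, we have $\Theta=(-\infty,\theta_+)$ with $\theta_+>0$. Up to an additive constant, $I(t)$ is $\theta_+t-\rho\ln t$ or $\theta_+t+\rho/(2t)$. For $c>0$,
$$
t^{-c}=\int_0^\infty e^{-tu}\frac{u^{c-1}}{\Gamma(c)}\,du,\qquad
e^{c/t}=1+\int_0^\infty e^{-tu}\sum_{j\ge1}\frac{c^ju^{j-1}}{j!\,(j-1)!}\,du .
$$
So $\xi$ exists and is carried by $(-\infty,\gamma\theta_+]\subset\Theta$. The measure in the second formula generates the Tweedie $3/2$ family.

It remains to prove the martingale property. Put $Y_n=nD(\bar T_n\|\bar T_{n+1})+D(T_{n+1}\|\bar T_{n+1})$. Then $E_{n+1}/E_n$ is a constant multiple of $\varepsilon(X_{n+1})e^{\gamma Y_n}$, and
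$$
nD(\bar T_n\|\mu)+D(T_{n+1}\|\mu)=Y_n+(n+1)D(\bar T_{n+1}\|\mu). \tag{8}
$$
If independent variables have densities $f_\lambda(\cdot\mid\mu)$ and $f_{\lambda'}(\cdot\mid\mu)$, their average with weights $\lambda,\lambda'$ has density $f_{\lambda+\lambda'}(\cdot\mid\mu)$. This follows from the cumulant generating functions. Combining it with (3) and (8), for $\alpha<1$ and bounded $\psi$ we get
$$
P^\mu[e^{\alpha Y_n}\psi(\bar T_{n+1})]
=c\int\psi(t)\,e^{-\alpha(n+1)D(t\|\mu)}f_{(1-\alpha)(n+1)}(t\mid\mu)\,dt
=c'\,P^\mu[\psi(\bar T_{n+1})],
$$
where $c$ and $c'$ do not depend on $\psi$. Thus $Y_n$ is independent of $\bar T_{n+1}$.

If $(Y_1,\ldots,Y_{n-1})$ is independent of $\bar T_n$, then it is independent of $(\bar T_n,T_{n+1})$, and hence of $(Y_n,\bar T_{n+1})$. By induction, $Y_1,\ldots,Y_n,\bar T_{n+1}$ are independent. Tilting by $T$ preserves the independence of $\varepsilon$ and $T$. So $E_1$ and the ratios $E_{n+1}/E_n$ are independent under $P^\mu$. They have mean one because every $E_n$ does. ∎

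### Proof of Theorem 7

By Lemma 5 and steepness, Lemma 4 applies to every $\eta$ in the interior of $\{B<\infty\}$. Since $W_n^\eta$ has mass one, $P_{W_n}[e^{n\eta\bar T_n}]=e^{nB(\eta)}$ for these $\eta$ and all $n\ge m$. So $\bar T_n$ has the same law under $P_{W_n}$ and $Q$. After tilting, it also has the same law under $P_{W_n^\eta}$ and $Q_\eta$.

Below, $\mu$, $\theta$ and $\eta$ are linked by $\mu=A'(\theta)=B'(\eta)$. Put $\kappa(\mu)=\tilde V(\mu)/V(\mu)$. This analytic function is not identically $1$, since otherwise $A=B$.

*Step 1: for $k\ge m$ and $\alpha\in(0,1)$, the function $\ell_k(\mu)=P^\mu[E_k^\alpha]$ is affine, and $\kappa\ge1$.*

The function $\ell_k$ is analytic with values in $(0,1]$. Draw a null distribution from $W_n^\eta$, and let $\mu'$ and $v'$ be the mean and variance of $T$ under it. We extend $\ell_k$ to the added limit distributions by the same formula. By Lemma 1(a), $\mathbb E\,\ell_k(\mu')$ does not depend on $n\ge k$. By Lemma 3, it tends to $\ell_k(\mu)$. Hence
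$$
\mathbb E\,\ell_k(\mu')=\ell_k(\mu)\qquad(n\ge k). \tag{9}
$$
The equality of the laws of $\bar T_n$ gives $\mathbb E\mu'=\mu$ and $n\operatorname{Var}\mu'=\tilde V(\mu)-\mathbb Ev'$. By Jensen's inequality, both $\mathbb E(\mu'-\mu)^4$ and $\mathbb E(v'/n)^2$ are at most $Q^\mu[(\bar T_n-\mu)^4]=O(n^{-2})$. So $v'$ is bounded in $L^2$, and it tends to $V(\mu)$ in probability. Therefore
$$
n\operatorname{Var}\mu'\to\tilde V(\mu)-V(\mu),\qquad \mathbb E|\mu'-\mu|^3=O(n^{-3/2}).
$$
In particular $\kappa\ge1$.

Because $\ell_k$ is bounded, its second-order Taylor remainder at $\mu$ is globally $O(|\mu'-\mu|^3)$. Expanding (9) and multiplying by $n$ gives $(\kappa(\mu)-1)\,\ell_k''(\mu)=0$. The zeros of $\kappa-1$ are isolated, so $\ell_k''=0$.

*Step 2: $\kappa$ is constant, and (6) holds.*

By sufficiency and completeness, $P^\mu[E_n^\alpha\mid\bar T_n]=\ell_n(\bar T_n)$. On $\mathcal F_n$ we have $dQ^\mu/dP^\mu=E_nL_n$, where $L_n$ is the likelihood ratio of $\bar T_n$:
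$$
\ln L_n=\ln g_n(\bar T_n)+n\big((\eta-\theta)\bar T_n+A(\theta)-B(\eta)\big). \tag{10}
$$
Let $h_\alpha(\mu)=P^\mu[(dQ^\mu/dP^\mu)^\alpha]$, computed for one outcome. Then
$$
h_\alpha(\mu)^n=P^\mu[\ell_n(\bar T_n)L_n^\alpha]. \tag{11}
$$

Write $\ln L_n=y_n(\sqrt n(\bar T_n-\mu))$, so that $y_n$ is convex. Let $y$ be the log-likelihood ratio of $N(0,\tilde V(\mu))$ to $N(0,V(\mu))$. By the central limit theorem, the $P^\mu$-conditional mean of $e^{y_n}$ on any bounded open interval $U$ tends to the corresponding Gaussian mean of $e^y$. So on $U$, the function $y_n$ takes a value at least $\inf_Uy-o(1)$ and a value at most $\sup_Uy+o(1)$. By convexity, the $y_n$ are locally uniformly bounded for large $n$, and hence locally uniformly Lipschitz. Shrinking $U$ shows that $y_n\to y$ locally uniformly.

Since $P^\mu[L_n]=1$, the variables $L_n^\alpha$ are uniformly integrable. A Gaussian integral gives
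$$
P^\mu[L_n^\alpha]\to\frac1{K_\alpha(\kappa(\mu))},\qquad K_\alpha(\kappa)=\kappa^{\alpha/2}\big(1-\alpha+\alpha/\kappa\big)^{1/2}.
$$
As $\ell_n$ is affine and positive on $M$, we have $|\ell_n(t)/\ell_n(\mu)-1|\le c_\mu|t-\mu|$ with $c_\mu$ independent of $n$. Hölder's inequality gives $P^\mu[|\bar T_n-\mu|L_n^\alpha]\to0$. So (11) becomes
$$
\ell_n(\mu)=h_\alpha(\mu)^n\big(K_\alpha(\kappa(\mu))+o(1)\big).
$$
For any two means, the ratio of the values of $\ell_n$ is bounded in $n$. Hence $h_\alpha$ is constant. Then $K_\alpha(\kappa(\cdot))$ is a limit of affine functions, and so is affine.

Let $\kappa_1,\kappa_2,\kappa_3$ be the values of $\kappa$ at three equally spaced means. Then
$$
K_\alpha(\kappa_1)-2K_\alpha(\kappa_2)+K_\alpha(\kappa_3)=0
$$
for $\alpha\in(0,1)$. Since $\kappa_i\ge1$, this extends analytically to all $\alpha<1$. As $\alpha\to-\infty$, the terms with the smallest $\kappa_i$ dominate, so their coefficients must sum to zero. No nonempty proper subset of $(1,-2,1)$ does so. Thus $\kappa$ is constant, and $\kappa>1$.

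It follows that $J=I/\kappa$, $\eta=\theta/\kappa$ and $q_\eta=p_\theta^{1/\kappa}$. Then $h_\alpha=P_0[r^\alpha p_\theta^s]$, which is (6).

*Step 3: the law of $L_n$ under $P^\mu$ does not depend on $\mu$.*

Suppose that $T$ is bounded. Then $e^A$ extends to an entire function of exponential type. Since $T$ is nondegenerate, Hadamard's factorization theorem shows that this function has a complex zero, of order $j$ say. The left side of (6) is also entire, and its logarithmic derivative has residue $sj$ at that zero. This is impossible for irrational $s$.

So $M$ is unbounded, and the bounded affine function $\ell_n$ is constant. By (11), $P^\mu[L_n^\alpha]$ does not depend on $\mu$ for any $\alpha\in(0,1)$. These moments determine the law.

*Step 4: the law of $D(\bar T_n\|\mu)$ under $P^\mu$ does not depend on $\mu$.*

Fix $n\ge m$. Put $\gamma=1-1/\kappa$ and $H=\ln g_n-n\gamma I$, which is continuous on $M$. By (10),
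$$
\ln L_n=H(\bar T_n)+n\gamma D(\bar T_n\|\mu).
$$
If $\bar T_n$ had an atom $t$, the uncountably many values $H(t)+n\gamma D(t\|\mu)$ would all be atoms of one law. So $\bar T_n$ has no atoms and lies in $M$ almost surely. Let $N$ be its support within $M$. By Step 3,
$$
y_0=\inf_{t\in N}\big(H(t)+n\gamma D(t\|\mu)\big)
$$
does not depend on $\mu$.

This infimum is finite. At $\mu=\mu_0$, the function being minimized is the convex function $\ln g_n$. It is not monotone, because $g_n$ is the likelihood ratio of two distinct laws with equal means. Hence it is bounded below.

Taking $\mu=t$ shows that $H\ge y_0$ on $N$. For any $\mu\in M$, a minimizing sequence $t_j$ must then satisfy $D(t_j\|\mu)\to0$ and $H(t_j)\to y_0$. So $t_j\to\mu$ and $H(\mu)=y_0$. Thus $H$ is constant, and the claim follows from Step 3.

*Step 5: proof of (7).*

Let $\omega(dt)=e^{nI(t)}P_0(\bar T_n\in dt)$, so that $P^\mu(\bar T_n\in dt)=e^{-nD(t\|\mu)}\omega(dt)$. By Step 4, for $\lambda\ge n$ the integral
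$$
C(\lambda)=\int_M e^{-\lambda D(t\|\mu)}\,\omega(dt)
$$
is finite and independent of $\mu$.

Let $\psi$ be continuous with compact support in $M$. By Laplace's method,
$$
\Psi_\lambda(t)=\sqrt{\frac{\lambda}{2\pi}}\int e^{-\lambda D(t\|\mu)}\frac{\psi(\mu)}{\sigma(\mu)}\,d\mu\ \longrightarrow\ \psi(t),
$$
boundedly on a compact neighborhood of the support of $\psi$. For $t$ outside that neighborhood, $D\ge c>0$ in the integral. The contribution of such $t$ to $\int\Psi_\lambda\,d\omega$ is therefore $O(\sqrt\lambda\,e^{-c(\lambda-n)})$. Fubini's theorem gives
$$
\int\psi\,d\omega=\lim_{\lambda\to\infty}\sqrt{\frac{\lambda}{2\pi}}\,C(\lambda)\int\frac{\psi(\mu)}{\sigma(\mu)}\,d\mu .
$$
So $\omega$ is a positive multiple of $dt/\sigma(t)$, and (7) follows. ∎

### Proof of Theorem 8

Use the coordinate $\beta$ with $d\beta=dt/\sigma(t)$, and let primes denote $d/d\beta$. Put $a=d\sigma/dt$. As a function of its first argument, $D$ satisfies $D'=(\theta(t)-\theta(\mu))\,\sigma(t)$, where $\theta(\cdot)$ is the natural parameter. Hence
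$$
D''=1+aD' .
$$
Let $D_j$ be the $j$th derivative at $t=\mu$. Then $D_1=0$, $D_2=1$, and
$$
\begin{aligned}
D_3&=a, & D_5&=a^3+5aa'+3a'',\\
D_4&=a^2+2a', & D_6&=a^4+9a^2a'+8(a')^2+9aa''+4a'''.
\end{aligned}
$$
The divergence increases away from $\mu$, and the integral in (7) is finite for some $\lambda$. So the part outside any neighborhood of $\mu$ is exponentially small. The standard Laplace expansion, also used by Bartlett et al. (2013), gives
$$
\int e^{-\lambda D}\,d\beta=\sqrt{\frac{2\pi}{\lambda}}\Big(1+\frac{u_1}{24\lambda}+\frac{u_2}{1152\lambda^2}+O(\lambda^{-3})\Big),
$$
where
$$
u_1=5D_3^2-3D_4,\qquad u_2=385D_3^4-630D_3^2D_4+105D_4^2+168D_3D_5-24D_6 .
$$
By (7), both $u_1$ and $u_2$ are constant in $\mu$.

Since $u_1=2(a^2-3a')$, the quantity $c=a^2-3a'$ is constant. Write $b=a'$. Differentiating gives $a''=\frac23ab$ and $a'''=\frac23b^2+\frac49a^2b$, so
$$
D_4=a^2+2b,\qquad D_5=a^3+7ab,\qquad D_6=a^4+\tfrac{151}9a^2b+\tfrac{32}3b^2 .
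$$
Substituting these, and then $a^2=c+3b$, we find
$$
u_2=4a^4-\tfrac{200}3a^2b+164b^2=4c^2-\tfrac{128}3\,cb .
$$

If $c\ne0$, then $b$ is constant. So $a^2=c+3b$ is constant, $\sigma$ is affine in $t$, and $V$ is the square of an affine function.

If $c=0$, then $(d\sigma/dt)^2=3\sigma\,d^2\sigma/dt^2$. This says that $\sigma^{2/3}$ is affine in $t$, so $V$ is the cube of an affine function. ∎

## References

- D. Aldous (1985). Exchangeability and related topics. *École d'Été de Probabilités de Saint-Flour XIII*. Springer.
- S. Bar-Lev and B. Reiser (1982). An exponential subfamily which admits UMPU tests based on a single test statistic. *Annals of Statistics* 10.
- O. Barndorff-Nielsen (1978). *Information and Exponential Families in Statistical Theory*. Wiley.
- P. Bartlett, P. Grünwald, P. Harremoës, F. Hedayati and W. Kotłowski (2013). Horizon-independent optimal prediction with log-loss in exponential families. *COLT*. arXiv:1305.4324.
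- P. Blæsild and J. L. Jensen (1985). Saddlepoint formulas for reproductive exponential models. *Scandinavian Journal of Statistics* 12.
- A. Corenflos (2026). An iterated-logarithm price of anytime validity for log-optimal e-processes. arXiv:2611.11874.
- I. Csiszár (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability* 12.
- H. E. Daniels (1980). Exact saddlepoint approximations. *Biometrika* 67.
- P. Grünwald, R. de Heide and W. Koolen (2024a). Safe testing. *Journal of the Royal Statistical Society, Series B* 86.
- P. Grünwald, T. Lardy, Y. Hao, S. Bar-Lev and M. de Jong (2024b). Optimal e-values for exponential families: the simple case. arXiv:2404.19465.
- Y. Hao and P. Grünwald (2024). E-values for exponential families: the general case. arXiv:2409.11134.
- F. Hedayati and P. Bartlett (2012). Exchangeability characterizes optimality of sequential normalized maximum likelihood and Bayesian prediction with Jeffreys prior. *AISTATS*.
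- S. Karlin and A. Novikoff (1963). Generalized convex inequalities. *Pacific Journal of Mathematics* 13.
- N. Koning and S. van Meer (2025). Sequentializing a test: anytime validity is free. arXiv:2501.03982.
- M. Larsson, A. Ramdas and J. Ruf (2025). The numeraire e-variable and reverse information projection. *Annals of Statistics* 53.
- G. Letac (2022). Duality for real and multivariate exponential families. *Journal of Multivariate Analysis* 188. arXiv:2104.05510.
- J. Q. Li (1999). *Estimation of Mixture Models*. PhD thesis, Yale University.
- C. Morris (1982). Natural exponential families with quadratic variance functions. *Annals of Statistics* 10.
- M. F. Pérez-Ortiz, T. Lardy, R. de Heide and P. Grünwald (2024). E-statistics, group invariance and anytime-valid testing. *Annals of Statistics* 52.
- A. Ramdas, P. Grünwald, V. Vovk and G. Shafer (2023). Game-theoretic statistics and safe anytime-valid inference. *Statistical Science* 38. arXiv:2210.01948.
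- R. Turner, A. Ly and P. Grünwald (2024). Generic e-variables for exact sequential k-sample tests that allow for optional stopping. *Journal of Statistical Planning and Inference* 230.
- M. C. K. Tweedie (1957). Statistical properties of inverse Gaussian distributions I. *Annals of Mathematical Statistics* 28.
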